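\documentclass[a4paper,10pt,onecolumn]{article}

\usepackage[textwidth=16cm]{geometry}
\usepackage{amssymb,amsmath,amsthm,bm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\VV}{\mathcal{V}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\cN}{\bar{\mathcal{N}}}
\newcommand{\Lag}{\mathcal{L}}
\newcommand{\x}{\bm{x}}
\newcommand{\p}{\bm{p}}
\newcommand{\LL}{\bm{\theta}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{A Short Proof of the Equivalence Theorem\\
for the Asynchronous Method of Multipliers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the main theorem of Farina,
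Garulli, Giannitrapani and Notarstefano on the Asynchronous Method of
Multipliers (ASYMM). The theorem states that this distributed algorithm
reproduces a centralized method of multipliers whose inner loop is an
essentially cyclic block coordinate descent. The proof rests on one invariant,
which is checked directly on the three operations of the algorithm. The
centralized method is then obtained by sorting the local updates, and no
convergence theorem for coordinate descent is needed. With positive tolerances,
each inner loop is shown to be finite unless it drives the augmented Lagrangian
to $-\infty$. The original argument tacitly excludes this case, and a two-node
example shows that the exclusion is necessary.
\end{abstract}

\section{Introduction}
When the costs and constraints of a nonconvex problem are spread over a network,
the Method of Multipliers~\cite{bertsekas} is attractive because its gradient
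steps and multiplier updates involve only neighboring nodes. Without a common
clock, however, the nodes switch between the two kinds of update at different
times, and consecutive outer iterations overlap.

In~\cite{fggn}, Farina, Garulli, Giannitrapani and Notarstefano propose the
algorithm ASYMM, in which the switch is governed by a distributed logic-AND.
Their main result~\cite[Theorem~8]{fggn} asserts that ASYMM is equivalent to a
centralized inexact Method of Multipliers with essentially cyclic block
selection, and that positive tolerances make every inner loop finite. The
theorem is announced without proof in~\cite{ecc} and is applied to distributed
learning in~\cite{lfc}. The only available proof appears to be that
of~\cite{fggn}. It analyzes the logic-AND in isolation, shows that the
multiplier updates come in consecutive permutations of the nodes, and then
identifies the data read by each kind of update. This takes two propositions,
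four lemmas and a corollary, together with the convergence theory for nonconvex
block coordinate descent of~\cite{xuyin}.

A second relevant line of work belongs to distributed computing, and supplies the
ideas used below. Waiting for all neighbors before starting a new round is the
principle of the synchronizer $\alpha$ in~\cite{awerbuch}. Certifying a property
on balls of growing radius goes back to the termination detection algorithm
in~\cite{ssp}; it also underlies~\cite{ayken} and~\cite[Proposition~1]{fggn}.
Reordering an execution by logical time is due to~\cite{lamport}, and reordering
it by rounds to~\cite{elrad} (see~\cite{damian} for a more recent treatment).

The contribution of this paper is a proof with a single lemma and no external
results. Each update is indexed by a counter of the node that performs it, rather
than by its position in the global execution. One local invariant then describes
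the logic-AND and the exchange of multipliers together, over all rounds at once.
It implies that sorting the updates by round never exchanges two of them that
interact, which is the equivalence. Finiteness follows from the elementary
descent inequality, without showing that the iterates converge.

One qualification is needed. Read literally, the finiteness claim
of~\cite{fggn} is false, because the assumptions made there allow an augmented
Lagrangian that is unbounded below, whereas~\cite{xuyin} does not. The claim is
proved here in every case except when the augmented Lagrangian actually tends to
$-\infty$ along the inner loop.

Section~\ref{sec:setup} fixes the set-up and Section~\ref{sec:algorithm} recalls
the algorithm. The proof and the counterexample are given in
Section~\ref{sec:analysis}, and Section~\ref{sec:conclusions} concludes.

\section{Set-up and Preliminaries}\label{sec:setup}

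\subsection{Notation and definitions}
The network is a connected undirected graph on $\VV=\{1,\dots,N\}$, $N\geq2$,
with diameter $d_G$. The set of neighbors of $i$ is $\NN_i$, and
$\cN_i=\NN_i\cup\{i\}$. The vector $\x$ stacks $x_1,\dots,x_N\in\R^n$, and
$U_i\in\R^{Nn\times n}$ embeds $\R^n$ as the $i$-th block. A row of a binary
matrix is \emph{full} if all its entries are $1$. A sequence of nodes is
\emph{essentially cyclic with window $M$} if any $M$ consecutive terms include
every node.

\subsection{Distributed Optimization Problem}
The nodes aim to minimize $\sum_i f_i(x)$ subject to $h_i(x)=0$ and
$g_i(x)\leq0$ for all $i\in\VV$. The cost $f_i$ and the vector-valued constraints
$h_i,g_i$ are continuously differentiable and known only to node $i$. A node
computes and transmits when it wakes up, and only listens while it is idle.

\begin{assumption}[Awakenings]\label{asm:timing}
The nodes wake up one at a time, in a sequence in which each of them occurs
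infinitely often.
\end{assumption}

This is weaker than the model of~\cite[Assumptions~2 and~3]{fggn}, where the
waiting times are bounded and the sequence of awakenings is taken to be
essentially cyclic. A stretch of consecutive awakenings that includes every node
is called a \emph{sweep}.

\subsection{Equivalent Formulation and Method of Multipliers}
Give node $i$ a copy $x_i$ of the decision variable and impose $x_i=x_j$ for
$j\in\NN_i$. The resulting problem has the augmented Lagrangian
\begin{align*}
\Lag_{\p}(\x,\LL)=\sum_{i=1}^N\Big\{&f_i(x_i)
+\sum_{j\in\NN_i}\Big[\nu_{ij}^\top(x_i-x_j)+\frac{\rho_{ij}}{2}\|x_i-x_j\|^2\Big]
+\lambda_i^\top h_i(x_i)+\frac{\varrho_i}{2}\|h_i(x_i)\|^2\\
&+\frac{1}{2\zeta_i}\Big(\|\max\{0,\mu_i+\zeta_ig_i(x_i)\}\|^2-\|\mu_i\|^2\Big)\Big\},
\end{align*}
where $\LL$ collects the multipliers $\nu_{ij},\lambda_i,\mu_i$, and $\p$
collects the positive penalties $\rho_{ij},\varrho_i,\zeta_i$. Both algorithms
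considered below are made of two assignments.

The \emph{descent step} of node $i$ is
\begin{equation}\label{eq:primal}
x_i\gets x_i-\frac{1}{L_i}\nabla_{x_i}\Lag_{\p}(\x,\LL).
\end{equation}
Besides the variables of node $i$, this gradient involves only
$x_j,\nu_{ji},\rho_{ji}$ with $j\in\NN_i$; it is the gradient of the local
augmented Lagrangian of~\cite{fggn}. As prescribed there, $L_i>0$ is a Lipschitz
constant of this gradient with respect to $x_i$, determined by the multipliers
and penalties appearing in it.

The \emph{multiplier update} of node $i$ is
\[
\nu_{ij}\gets\nu_{ij}+\rho_{ij}(x_i-x_j)\ \ (j\in\NN_i),\qquad
\lambda_i\gets\lambda_i+\varrho_ih_i(x_i),\qquad
\mu_i\gets\max\{0,\mu_i+\zeta_ig_i(x_i)\},
\]
followed by an update of $\rho_{ij},\varrho_i,\zeta_i$. In~\cite{fggn} each
penalty is kept or multiplied by a constant, depending on the current and the
previous residual of its constraint. The precise rule plays no role here. Let
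$z_i$ collect the multipliers and penalties of node $i$, together with the past
values it saves for this rule. The whole update then has the form
\begin{equation}\label{eq:dual}
z_i\gets\Lambda_i\big(z_i,[x_j]_{j\in\cN_i}\big).
\end{equation}
Thus both assignments are \emph{local}: they read only variables of nodes in
$\cN_i$, and write only variables of node $i$.

\section{Asynchronous Method of Multipliers}\label{sec:algorithm}
ASYMM is reported in Algorithm~\ref{alg:asymm}. For the logic-AND, node $i$ keeps
a binary matrix $S_i$ with $d_G$ rows and one column for each $j\in\cN_i$. It
also records the set $B_i\subseteq\cN_i$ of nodes that have updated their
multipliers since its last reset. This is only a change of notation
from~\cite[Algorithm~2]{fggn}: the flag $M_{done}$ is set when $i\in B_i$, and
some new multiplier (that is, a STOP signal) has been received when
$B_i\not\subseteq\{i\}$.

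\begin{algorithm}[ht]
\caption{ASYMM (node $i$)}\label{alg:asymm}
\begin{algorithmic}
\item[\textbf{Initialization:}] $x_i$, $z_i$, tolerance $\epsilon_i$, $S_i=\bm 0$, $B_i=\emptyset$
\item[]
\item[\textsf{\textit{AWAKE}}]
\If{$i\notin B_i$ and the last row of $S_i$ is not full}\Comment{task T1}
  \State perform~\eqref{eq:primal}
  \State \textbf{if} $\|\nabla_{x_i}\Lag_{\p}(\x,\LL)\|\leq\epsilon_i$ \textbf{then} $S_i[1,i]\gets1$\Comment{tolerance test}
  \State $S_i[l,i]\gets\prod_{j\in\cN_i}S_i[l-1,j]$ for $l=2,\dots,d_G$
  \State send $x_i$ and the column $S_i[:,i]$ to each $j\in\NN_i$
\EndIf
\If{$i\notin B_i$ and the last row of $S_i$ is full}\Comment{task T2}
  \State perform~\eqref{eq:dual} and add $i$ to $B_i$
  \State send $\nu_{ij},\rho_{ij}$ to each $j\in\NN_i$
\EndIf
\item[]
\item[\textsf{\textit{IDLE}}]
\State \textbf{on} receiving $x_j,S_j[:,j]$: store $x_j$; \textbf{if} $B_i\subseteq\{i\}$ \textbf{then} $S_i[:,j]\gets S_j[:,j]$
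\State \textbf{on} receiving $\nu_{ji},\rho_{ji}$: store them, add $j$ to $B_i$, $S_i[d_G,:]\gets1$
\State \textbf{if} $B_i=\cN_i$ \textbf{then} $B_i\gets\emptyset$, $S_i\gets\bm 0$, update $\epsilon_i$\Comment{reset}
\end{algorithmic}
\end{algorithm}

As in the analysis of~\cite{fggn}, neighbors know each other's initial values,
messages are processed without delay, and a reset occurs as soon as it is
enabled. The stored copies of $x_j,\nu_{ji},\rho_{ji}$ are therefore always the
true values. The pseudocode lets T2 follow T1 within one awakening; nothing below
changes if it waits for the next one.

Notice that once a neighbor has entered $B_i$, the last row of $S_i$ is full, and
no rule can alter this before the reset. Hence
\begin{equation}\label{eq:guard}
\begin{gathered}
\text{node $i$ runs T1 only if $B_i=\emptyset$;}\\
\text{if $B_i\neq\emptyset$ and $i\notin B_i$, it runs T2 at its next awakening.}
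\end{gathered}
\end{equation}

\section{ASYMM Analysis}\label{sec:analysis}

\subsection{An invariant}
At any moment, let $k_i$ be the number of resets and $u_i$ the number of tasks T2
performed so far by node $i$. A task of node $i$ belongs to \emph{round} $k$ if it
starts when $k_i=k$. Node $i$ is \emph{$k$-ready} if it has passed the tolerance
test in some task of round $k$. From then on it remains $k$-ready, and
$k_i\geq k$. An \emph{operation} is either a task, including the reception of its
messages, or a reset.

\begin{lemma}\label{lem:inv}
Initially and after every operation, for all $i\in\VV$, $j\in\cN_i$ and
$l=1,\dots,d_G$:
\begin{enumerate}
\item[(a)] $u_j=k_i+1$ if $j\in B_i$, and $u_j=k_i$ otherwise;
\item[(b)] if $S_i[l,j]=1$, all nodes within distance $l-1$ of $j$ are $k_i$-ready.
\end{enumerate}
Moreover, all nodes are $k$-ready whenever a task T2 of round $k$ starts.
\end{lemma}

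\begin{proof}
Both properties hold initially. Suppose that they hold before an operation of
node $i$, and let $k=k_i$. If the operation is a task, then $i\notin B_i$, so
$u_i=k$. Also, by (b), if row $l$ of $S_i$ is full, then all nodes within
distance $l$ of $i$ are $k$-ready.

\emph{Task T1.} Property (a) is unaffected. The entry $S_i[1,i]$ is set only if
$i$ is $k$-ready, and the observation just made gives (b) for
$S_i[2,i],\dots,S_i[d_G,i]$ in turn. A neighbor $j$ copies this column only if
$i\notin B_j$. In that case $k_j=u_i=k$, so the copy satisfies (b) too.

\emph{Task T2.} Row $d_G$ of $S_i$ is full, so all nodes are $k$-ready. Each
$j\in\cN_i$ thus has $k_j\geq k=u_i$, which by (a) forces $k_j=k$ and
$i\notin B_j$. Hence incrementing $u_i$ while adding $i$ to these sets $B_j$
preserves (a), and filling the last row of $S_j$ preserves (b).

\emph{Reset.} Here $u_j=k+1$ for all $j\in\cN_i$. Afterwards $k_i=k+1$,
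$B_i=\emptyset$ and $S_i=\bm0$, so (a) and (b) hold.
\end{proof}

\subsection{Equivalence with an inexact Method of Multipliers}
The centralized method of~\cite[Algorithm~3]{fggn} is reported in
Algorithm~\ref{alg:mm}. An \emph{instance} of it is a choice, for each $k$, of
the number of steps $h^k$ and of the blocks $i_h$. The value $h^k=\infty$ means
that the $k$-th inner loop is never left. ASYMM is \emph{equivalent} to an
instance if, from the same initial data, each node performs the same sequence of
assignments~\eqref{eq:primal}--\eqref{eq:dual} in both, with the same results.

\begin{algorithm}[ht]
\caption{Inexact MM}\label{alg:mm}
\begin{algorithmic}
\For{$k=0,1,\dots$}
  \State $\hat{\x}^1=\x^k$
  \For{$h=1,\dots,h^k$}
    \State $\hat{\x}^{h+1}=\hat{\x}^h-\frac{1}{L^k_{i_h}}U_{i_h}\nabla_{x_{i_h}}\Lag_{\p^k}(\hat{\x}^h,\LL^k)$
  \EndFor
  \State $\x^{k+1}=\hat{\x}^{h^k+1}$
  \State $z_i^{k+1}=\Lambda_i\big(z_i^k,[x_j^{k+1}]_{j\in\cN_i}\big)$ for all $i\in\VV$
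\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Under Assumption~\ref{asm:timing}, every execution of ASYMM is equivalent to an
instance of Algorithm~\ref{alg:mm} with the following properties, for each outer
iteration $k$ that it reaches.
\begin{enumerate}
\item[(i)] If $h^k<\infty$, every node is selected, so the sequence $(i_h)$ is
essentially cyclic with window $h^k$. If the awakenings are essentially cyclic
with window $M$, then $(i_h)$ is essentially cyclic with window $(2d_G+1)M$,
whether or not $h^k$ is finite.
\item[(ii)] If the tolerances $\epsilon_i$ of round $k$ are positive, then
$h^k<\infty$, unless $\Lag_{\p^k}(\hat{\x}^h,\LL^k)\to-\infty$ as $h\to\infty$.
In particular, $h^k$ is then finite whenever $\Lag_{\p^k}(\cdot,\LL^k)$ is
bounded below.
\end{enumerate}
\end{theorem}

\begin{proof}
Throughout, (a) and (b) refer to Lemma~\ref{lem:inv}. Recall that a task of node
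$i$ in round $k$ starts with $u_i=k$.

\emph{Shape of a round.} If two neighbors have $u_i\leq k<u_j$, then (a) gives
$k_i=k$, $i\notin B_i$ and $j\in B_i$. By~\eqref{eq:guard}, node $i$ runs its T2
of round $k$ at its next awakening. So, once a node has run T2 in round $k$, all
the others do so within $d_G$ sweeps, after which round $k$ has no further tasks.
If instead round $k$ contains no T2, there are no later rounds.

Call \emph{descent phase} of round $k$ the period from the last T2 of round $k-1$
(from the start, if $k=0$) to the first T2 of round $k$ (forever, if there is
none). In this period all $u_i$ equal $k$. By (a), each $B_i$ is either empty or
equal to $\cN_i$, and in the latter case it is emptied at once. Hence every
awakening in this period yields a T1 of round $k$, whose column is copied by all
neighbors.

\emph{Equivalence.} List the tasks by increasing round, with the tasks T1 of each
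round before its tasks T2, and otherwise in order of time. Only a last round can
be infinite, and it then contains no T2. Performing the
assignments~\eqref{eq:primal}--\eqref{eq:dual} in the listed order is therefore an
instance of Algorithm~\ref{alg:mm}, with $h^k$ the number of tasks T1 of round $k$.

Consider a task of node $i$ in round $k$ and a later task of a node $j\in\cN_i$
in round $k'$. When the earlier one starts, (a) gives $u_j\geq k$; hence
$k'\geq k$. If the earlier one is a T2 and the later one is a T1, then
$B_j=\emptyset$ when the latter starts, and (a) gives $k'=u_i\geq k+1$. Thus the
list never reverses two tasks of equal or neighboring nodes. Since the
assignments are local, each variable read by a task was last written by the same
task (or by none) in both orders. By induction on time, every assignment has the
same result in both.

\emph{Proof of (i).} If $h^k<\infty$, the descent phase ends with a T2. By
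Lemma~\ref{lem:inv} all nodes are then $k$-ready, so each of them has run T1 in
round $k$. Suppose next that any $M$ consecutive awakenings form a sweep. A T1 of
round $k$ outside the descent phase lies between the first and the last T2 of
round $k-1$, or between those of round $k$. Hence $(i_h)$ is an unbroken stretch
of the sequence of awakenings, with at most $d_GM$ additional terms at each end.
Any $(2d_G+1)M$ consecutive terms therefore contain a sweep.

\emph{Proof of (ii).} Let $\Phi=\Lag_{\p^k}(\cdot,\LL^k)$ and
$v^h=\nabla_{x_{i_h}}\Phi(\hat{\x}^h)$. Suppose that $h^k=\infty$, so that the
descent phase never ends, and that $\Phi(\hat{\x}^h)\not\to-\infty$. The $h$-th
step has length $\|v^h\|/L^k_{i_h}$, so
\begin{equation}\label{eq:lip}
\big\|\nabla_{x_{i_h}}\Phi\big((1-s)\hat{\x}^h+s\hat{\x}^{h+1}\big)-v^h\big\|
\leq s\|v^h\|,\qquad 0\leq s\leq1.
\end{equation}
Integration along the step gives the usual descent inequality (cf.~\cite{nesterov})
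\[
\Phi(\hat{\x}^{h+1})-\Phi(\hat{\x}^h)
\leq-\frac{1}{L^k_{i_h}}\int_0^1(1-s)\|v^h\|^2\,ds=-\frac{\|v^h\|^2}{2L^k_{i_h}}.
\]
The values $\Phi(\hat{\x}^h)$ thus decrease to a finite limit, and $v^h\to0$.
By~\eqref{eq:lip} with $s=1$, the gradient tested after step $h$ has norm at most
$2\|v^h\|$. So from some point of the descent phase on, every test is passed. One
sweep later, row $1$ of every $S_i$ is permanently full. Likewise, if row $l<d_G$
of every $S_i$ is permanently full, so is row $l+1$ one sweep later. The last
rows therefore become full and some node runs T2, a contradiction.
\end{proof}

\subsection{On the finiteness of the inner loop}
The equivalence and part~(i) contain the first assertion
of~\cite[Theorem~8]{fggn}, with the addition of a window that does not depend on
$k$. Part~(ii) is the second assertion, except that the alternative
$\Lag_{\p^k}(\hat{\x}^h,\LL^k)\to-\infty$ is not mentioned in~\cite{fggn}. The
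proof given there takes the convergence of the inner iterates
from~\cite{xuyin}, where the objective is assumed to be bounded
below~\cite[Assumption~1]{xuyin}. Hence part~(ii) covers every case to which that
proof applies.

If the costs $f_i$ are bounded below, as in both applications in~\cite{fggn},
completing the squares shows that $\Lag_{\p}(\cdot,\LL)$ is bounded below for all
$\LL$ and $\p>0$, and the alternative never occurs. In general it cannot be
removed, even under~\cite[Assumption~1]{fggn}. That assumption asks for $C^2$ data
with bounded Hessians, for feasibility, and for local minima that are regular and
satisfy the second order sufficiency conditions.

\begin{example}\label{ex:unbounded}
Take two adjacent nodes, $n=1$, $f_1(x)=f_2(x)=-2x^2$, and the single constraint
$h_1(x)=x=0$. The only feasible point is regular, and its tangent space is
$\{0\}$, so all the conditions just listed hold. Start from $x_1=x_2=1$, with zero
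multipliers and with all penalties and tolerances equal to $1$. Then
\[
\nabla_{x_1}\Lag_{\p^0}(\x,\LL^0)=-x_1-2x_2,\qquad
\nabla_{x_2}\Lag_{\p^0}(\x,\LL^0)=-2x_1-2x_2 .
\]
For any positive stepsizes and any order of awakening, each step increases a
coordinate, and both derivatives remain at most $-3$. No node ever becomes
$0$-ready. By Lemma~\ref{lem:inv} no T2 is run, and so $h^0=\infty$.
\end{example}

\begin{remark}
In Example~\ref{ex:unbounded} the sequence $(i_h)$ is the sequence of awakenings.
For an infinite inner loop, the hypothesis that the awakenings are essentially
cyclic therefore cannot be dropped from part~(i).
\end{remark}

\begin{remark}
The constants $L_i$ are part of the definition of ASYMM. Bounded Hessians alone
do not provide global ones, since $h_i(x)=x^2-1$ produces a quartic penalty term.
The proof above uses them only in part~(ii), and only through~\eqref{eq:lip}. It
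is thus enough that $L_i^k$ be a Lipschitz constant along the steps actually
taken by node $i$ in round $k$.
\end{remark}

\section{Conclusions}\label{sec:conclusions}
The equivalence between ASYMM and an inexact Method of Multipliers has been
derived from one invariant and a sorting of the local updates. This part of the
argument uses nothing about the updates except their locality. The optimization
problem enters only through the descent inequality, which shows that, with
positive tolerances, divergence of the augmented Lagrangian to $-\infty$ is the
only way in which an inner loop can fail to end.

\end{document}
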